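# Tractable Fairness Criteria for the Order of Decoding in $K$-User Memoryless Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $K$-user memoryless interference channel with fixed input distributions is studied, in which each receiver decodes users one at a time and there is no time-sharing. A greedy choice of decoding orders is known to maximize the minimum rate. We determine which other notions of fairness can be optimized efficiently. We consider all symmetric, strictly increasing and separable criteria which satisfy the transfer principle, and channels which are free of ties, as almost all Gaussian channels are. An algorithm is developed which finds the lexicographically max-min fair orders in polynomial time, with at most $K$ rounds of messages among the receivers. Every other criterion in the class is NP-hard on Gaussian channels with at most two antennas per receiver, and requires $2^{\Omega(K)}$ bits of communication on discrete channels. With one antenna per receiver, a criterion can be optimized in polynomial time if it gives absolute priority to the weakest user at rates below one bit, and is NP-hard otherwise. Finally, among continuous nondecreasing objectives, only generalized minimum rates can be maximized on all channels with no communication.

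## I. INTRODUCTION

When several links share a wireless medium, a receiver can gain by decoding and removing some of its interferers [1], [2]. In doing so, it limits the rates of those interferers. The choice of decoding orders is therefore a way of dividing the channel among the users, and it calls for a criterion of fairness.

In [3], it is shown that the minimum rate is maximized if each receiver, on its own, always decodes the user which it can decode at the highest rate. This is a bottleneck rule of the type introduced in [4]. It protects only the weakest user. For example, let receiver 1 observe users 1 and 2 with powers 100 and 99, and let receiver 2 observe only user 2, with power $1/2$, both in unit noise. The rule gives user 1 one bit. Decoding user 2 first would give user 1 the rate $\log_2 101$, at no cost to user 2.

In [5], [6], the greedy approach is extended to receivers which decode groups of users, and allocations are obtained which maximize the minimum and are Pareto-optimal. In [7], the rates are maximized one after another in a prescribed order. Lexicographic max-min fairness asks for more: the second smallest rate must be maximized next, and so on. This problem is solved for the multi-access channel in [8], [9], where the rate region is a polymatroid. The region considered here is not convex.

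On the negative side, power control for the sum rate is shown in [10] to be NP-hard when interference is treated as noise, whereas proportional fairness on a single tone leads to a convex problem. With interference cancellation, link activation [11] and max-min power control [12] are NP-hard. Each of these results concerns particular objectives.

In this paper, we ask what is special about max-min fairness, and we classify all criteria which satisfy four standard axioms of social choice [13]. The inputs are fixed and users are decoded one at a time, as in [3]. On tie-free channels, we obtain the following.

- Lexicographic max-min fairness is attained in polynomial time and at most $K$ rounds of messages (Theorem 1). Under a stronger genericity assumption, the algorithm also covers group decoding and joint decoding.
- Every other criterion is NP-hard on Gaussian channels with at most two receive antennas (Theorem 3), and needs exponential communication on discrete channels (Theorem 4).
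- On single-antenna Gaussian channels, the boundary between the easy and the NP-hard criteria lies exactly at one bit (Theorems 2 and 3). The sum rate and proportional fairness are on the hard side.

If ties are allowed, the lexicographic problem is itself NP-hard. We also characterize the continuous nondecreasing objectives for which the receivers can act independently on all channels (Theorem 5).

The algorithm combines the rule of [3] with progressive filling [14], and lexicographic bottleneck problems are treated in a similar spirit in [15]. The characterizations of the lexicographic order in [16], [17] rest on axioms of equity or invariance. Here, tractability takes the place of those axioms.

## II. PROBLEM FORMULATION

Let $E=\{1,\ldots,K\}$. The inputs $x_k$, $k\in E$, are independent and have fixed distributions. Receiver $j$ observes $y_j$. For disjoint sets $A,G\subseteq E$, we write
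$$I_j(G|A)=I(y_j;x_G\,|\,x_A),\qquad I_j(G)=I_j(G|\emptyset).$$

A decoding order of receiver $j$ is a list of distinct users which ends with $j$. Let $\Pi$ consist of one order for each receiver, and let $A_{j,k}$ be the set of users preceding $k$ at receiver $j$. The rate of user $k$ is
$$r_k(\Pi)=\min_{j:\ j\text{ decodes }k} I_j(k|A_{j,k}).$$

**Definition 1** *A fairness criterion is a complete and transitive relation $\succeq$ on the positive vectors of each finite length, with the following properties.*

1. *(symmetric) A vector is equivalent to each of its permutations.*
2. *(increasing) If $\mathbf r\ge\mathbf s$ and $\mathbf r\ne\mathbf s$, then $\mathbf r\succ\mathbf s$.*
3. *(separable) $(\mathbf r,\mathbf z)\succeq(\mathbf s,\mathbf z)$ if and only if $\mathbf r\succeq\mathbf s$.*
4. *(transfer principle) $(s+\delta,t-\delta)\succeq(s,t)$ whenever $0\le\delta\le t-s$.*

Every sum $\sum_k u(r_k)$ with a strictly increasing concave real function $u$ defines such a criterion. This includes the sum rate, proportional fairness and all $\alpha$-fair utilities. Lexicographic max-min fairness, or *leximin*, is another example. It sorts each vector in increasing order and compares the results lexicographically.

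**Definition 2** *An interval $(a,b)$ is a trade-off interval if there are vectors $\mathbf s\succeq\mathbf r$ with $a=\min_k s_k<\min_k r_k=b$. The priority threshold $\theta$ of the criterion is the infimum of $a$ over all trade-off intervals, and is $\infty$ if there is none.*

Thus, below $\theta$, no gain for the other users compensates for a loss to the weakest one. Leximin is the only criterion with $\theta=\infty$. Indeed, by symmetry and separability, the common initial part of two sorted vectors can be removed, after which the smallest entries decide. The sums above have $\theta=0$. Every intermediate value also occurs: apply leximin to the rates truncated at $\theta$, and break ties by the sum rate.

**Definition 3** *A channel is tie-free if, for each $j$ and $A$, the numbers $I_j(k|A)$, $k\notin A$, are positive and distinct. It is generic if the numbers $I_j(A)$, $j\in E$, $A\ne\emptyset$, are linearly independent over the rationals.*

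Generic channels are tie-free. For a fixed criterion, our problem is to find $\Pi$ such that $\mathbf r(\Pi)\succeq\mathbf r(\Pi')$ for all $\Pi'$.

## III. PRELIMINARIES

By the chain rule, $I_j(G|A)=I_j(A\cup G)-I_j(A)$. Since the inputs are independent, $I_j(G|A)$ is nondecreasing in $A$.

The algorithm is stated for the group decoders of [5]. Write $r(T)=\sum_{k\in T}r_k$. A group $G$ can be decoded after $A$ at receiver $j$ if
$$r(T)\le I_j\big(T\,|\,A\cup(G-T)\big)\quad\text{for all }T\subseteq G. \tag{1}$$
By the chain rule, a sufficient condition for (1) is
$$r(G)\le I_j(G|A)\quad\text{and}\quad r(G')\ge I_j(G'|A)\ \text{ for all }G'\subsetneq G. \tag{2}$$

Fix a group size $\mu$. A vector $\mathbf r\ge0$ is *decodable at receiver $j$* if some sequence of disjoint groups of size at most $\mu$, the last of which contains $j$, can be decoded in turn. It is *decodable* if this holds at every receiver. For $\mu=1$, this means that $\mathbf r\le\mathbf r(\Pi)$ for some $\Pi$. Outside Lemma 1, Algorithm I and Theorem 1, we always take $\mu=1$.

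**Lemma 1** *A vector $\mathbf r$ is decodable at receiver $j$ if and only if, for every $A\not\ni j$, there is a nonempty $G\subseteq E-A$ with $|G|\le\mu$ and $r(G)\le I_j(G|A)$.*

*Proof:* Suppose that $\mathbf r$ is decodable at $j$. Take the first group which is not contained in $A$, and let $T$ be its part outside $A$. The conditioning set in (1) is then a subset of $A$, so $r(T)\le I_j(T|A)$.

Conversely, start from $A=\emptyset$ and repeatedly add an inclusion-minimal $G$ with the stated property. Each such group satisfies (2). ∎

The next lemma shows that, inside a trade-off interval, a criterion counts the users at a low level and ignores small differences among them.

**Lemma 2** *Let $(a,b)$ be a trade-off interval, and let $a<\alpha<\beta<b$. There is $c>0$ such that the following holds for every $K$, with $\eta=c/K$. Let $\mathbf r,\mathbf s$ be positive vectors of length $K$. Suppose that $n$ entries of $\mathbf r$ are at least $\alpha-\eta$ and the others are at least $\beta-\eta$. Suppose that $n+1$ entries of $\mathbf s$ are at most $\alpha+\eta$ and the others are at most $\beta+\eta$. Then $\mathbf r\succ\mathbf s$.*

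*Proof:* We first use a standard construction to write the criterion as a sum. Consider the group of formal differences $\sum_k[r_k]-\sum_k[s_k]$, with equally many terms on each side. Call such an element nonnegative if $\mathbf r\succeq\mathbf s$. This is well defined by symmetry and separability. Sums of nonnegative elements are nonnegative, since $(\mathbf r,\mathbf r')\succeq(\mathbf s,\mathbf r')\succeq(\mathbf s,\mathbf s')$. Factoring out the elements which are both nonnegative and nonpositive gives a totally ordered abelian group.

With $u(t)=[t]-[1]$, the criterion compares the sums $\sum_k u(r_k)$ in this group. The function $u$ is strictly increasing. By the transfer principle,
$$u(s+\delta)-u(s)\ge u(t+\delta)-u(t)\qquad(s\le t,\ \delta\ge0). \tag{3}$$

Let the vectors in Definition 2 have length $m$, and let $h$ bound their entries. Then $u(a)+(m-1)u(h)\ge m\,u(b)$, that is,
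$$u(b)-u(a)\le(m-1)\big(u(h)-u(b)\big).$$
Set $D=u(\beta)-u(\alpha)$. Covering $[b,h]$ by steps of length $\beta-\alpha$ and using (3), we find a positive integer $M$ with $u(\alpha)-u(a)\le MD$.

Take $c=(\alpha-a)/(3M)$ and $d=u(\alpha)-u(\alpha-\eta)>0$. The interval $[a,\alpha]$ consists of $3MK$ steps of length $\eta$, and $u$ gains at least $d$ on each. Hence $3MKd\le MD$, so $3Kd\le D$. By (3), moving away from $\alpha$ or $\beta$ by at most $\eta$ changes $u$ by at most $d$. Therefore,
$$\sum_k u(r_k)-\sum_k u(s_k)\ge D-2Kd>0.\qquad∎$$

## IV. ALGORITHM

The algorithm maintains a set $F$ of *frozen* users, whose rates $r_k^*$ are final. Let $\mathbf r^{(t)}$ be the vector which equals $r_k^*$ on $F$ and $t$ elsewhere. The *level* of a group $G\not\subseteq F$ is
$$\ell_j(G|A)=\frac{I_j(G|A)-r^*(G\cap F)}{|G-F|}.$$
For $G\subseteq F$, the level is $+\infty$ if $r^*(G)\le I_j(G|A)$, and $-\infty$ otherwise. In all cases, $r^{(t)}(G)\le I_j(G|A)$ if and only if $t\le\ell_j(G|A)$.

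**Algorithm I**

Set $F=\emptyset$, and repeat the following round until $F=E$.

1) Each receiver $j$ sets $A=\emptyset$. While $j\notin A$, it chooses a nonempty group $G\subseteq E-A$, $|G|\le\mu$, of the highest level, and adds it to $A$. If that level is $+\infty$, it chooses an inclusion-minimal such group.
2) Each receiver $j$ announces the lowest level $t_j$ among its chosen groups.
3) Take a receiver with the smallest $t_j$, and a chosen group $G$ at which it met this level. Set $r_k^*=t_j$ for $k\in G-F$, and add these users to $F$.

For $\mu=1$, a receiver removes a frozen user whenever it can, and otherwise decodes the unfrozen user of the highest rate. The first round is the algorithm of [3].

**Theorem 1** *Suppose that $\mu=1$ and the channel is tie-free, or that $\mu$ is arbitrary and the channel is generic. Then Algorithm I stops after at most $K$ rounds, and $\mathbf r^*$ is the unique leximin-optimal decodable vector. For fixed $\mu$, it uses $O(K^{\mu+3})$ evaluations of mutual information. For $\mu=K$, it can also be implemented with polynomially many evaluations and arithmetic operations.*

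*Proof:* Call the smallest $t_j$ the level of the round. We first show by induction that $\mathbf r^{(t)}$ is decodable after a round of level $t$, and that these levels are nondecreasing. Initially, $\mathbf r^{(0)}=\mathbf 0$ is decodable.

Suppose that $\mathbf r^{(t)}$ is decodable at the start of a round. By Lemma 1, each group chosen in Step 1 has level at least $t$. The new level $t'$ is therefore at least $t$. It is finite, since the receiver of an unfrozen user chooses a group containing that user.

A chosen group of finite level $\ell$ satisfies (2) for the vector $\mathbf r^{(\ell)}$, because no subgroup has a higher level. A chosen group of level $+\infty$ satisfies (2) by minimality. Hence all chosen groups satisfy (1) for $\mathbf r^{(t')}$. Step 3 does not change this vector, so the induction is complete. In particular, $\mathbf r^*$ is decodable. Each round freezes at least one user.

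Now let $\mathbf s\ne\mathbf r^*$ be decodable. Consider the first round which freezes a user with $s_k\ne r_k^*$. Let $t$ be its level, and let $F$ be the frozen set at its start. We claim that
$$\mathbf s=\mathbf r^*\text{ on }F,\qquad \min_{k\notin F}s_k<t=\min_{k\notin F}r_k^*. \tag{4}$$
This implies that $\mathbf r^*$ is strictly better than $\mathbf s$ in the leximin order.

Only the strict inequality in (4) needs proof. Suppose that $s_k\ge t$ for all $k\notin F$. Let $j$ and $G$ be the receiver and the group of Step 3, and let $A$ be the set preceding $G$. By Lemma 1, some group $G'$ satisfies $s(G')\le I_j(G'|A)$. Since $\mathbf s\ge\mathbf r^{(t)}$, its level is at least $t$. The highest level at $A$ is $t$, so
$$\ell_j(G'|A)=t,\qquad G'-F\ne\emptyset,\qquad s_k=t\ \text{ for }k\in G'-F.$$
It suffices to prove that $G'-F=G-F$, since $\mathbf s$ then agrees with $\mathbf r^*$ on all users frozen in this round, a contradiction.

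**Case 1.** *$\mu=1$ and the channel is tie-free:* Both groups consist of one unfrozen user $k$ with $I_j(k|A)=t$. Hence they coincide.

**Case 2.** *The channel is generic:* Let the present round be round $i$. For $m\le i$, denote the receiver, preceding set and group of Step 3 in round $m$ by $j_m,A_m,G_m$. Then
$$r^{(t)}(G_m)=I_{j_m}(G_m|A_m)\quad(m\le i),\qquad r^{(t)}(G')=I_j(G'|A).$$
The left-hand sides are integer linear forms in the levels of rounds $1,\ldots,i$. The first $i$ forms are triangular with a positive diagonal. The last form is therefore a combination of them with rational coefficients $c_m$, and
$$I_j(A\cup G')-I_j(A)=\sum_{m\le i}c_m\big[I_{j_m}(A_m\cup G_m)-I_{j_m}(A_m)\big].$$
By linear independence, this identity remains true if each $I_l(B)$ is replaced by the indicator vector $\mathbf 1_B$. Thus $\mathbf 1_{G'}=\sum_m c_m\mathbf 1_{G_m}$. Since $G_m\subseteq F$ for $m<i$, we obtain $\mathbf 1_{G'-F}=c_i\mathbf 1_{G-F}$. Both sets are nonempty, so they are equal.

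Finally, at most $K^3$ groups are chosen, each among $O(K^\mu)$ candidates. For $\mu=K$, note that $G\mapsto r^{(t)}(G)-I_j(G|A)$ is submodular. It can be minimized in strongly polynomial time, also with prescribed elements included or excluded [18]. Repeated minimization over nonempty subsets of $F-A$ finds a minimal group of level $+\infty$, if one exists. Otherwise, we use Dinkelbach's iteration [19]. Starting from the level $t$ of any group with an unfrozen user, minimize over such groups, and replace $t$ by the level of the minimizer, until the minimum is zero. While the minimum is negative, $|G-F|$ strictly decreases from one iteration to the next. Hence at most $K+1$ iterations are needed. ∎

For $\mu=1$, the orders $\Pi^*$ of the last round satisfy $\mathbf r(\Pi^*)\ge\mathbf r^*$, and optimality forces equality.

### A. Special Case: Gaussian Interference Channels

Let receiver $j$ have one antenna and noise variance $\sigma_j^2>0$, and let it observe user $k$ with power $P_{j,k}$. With complex Gaussian inputs,
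$$I_j(k|A)=-\log_2\left(1-\frac{P_{j,k}}{\sigma_j^2+\sum_{i\notin A}P_{j,i}}\right). \tag{5}$$
The channel is thus tie-free exactly when the powers at each receiver are positive and distinct. For $\mu=1$, Algorithm I only compares signal-to-interference-plus-noise ratios (SINRs), so it runs in polynomial time on rational data.

Almost every power matrix is also generic. Indeed, the forms $\sigma_j^2+\sum_{i\in S}P_{j,i}$, $S\ne\emptyset$, are pairwise non-proportional irreducible polynomials. Each of the countably many possible rational relations is therefore a nontrivial polynomial equation in the powers.

**Theorem 2** *On a tie-free single-antenna Gaussian channel, $\mathbf r^*$ is optimal for every fairness criterion with $\theta\ge1$.*

*Proof:* Let $\mathbf s=\mathbf r(\Pi)\ne\mathbf r^*$, and take $F$ as in (4).

**Case 1.** *$\min_{k\notin F}s_k<1$:* By Definition 2, the restriction of $\mathbf r^*$ to $E-F$ is strictly preferred to that of $\mathbf s$. Separability gives $\mathbf r^*\succ\mathbf s$.

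**Case 2.** *$\min_{k\notin F}s_k\ge1$:* We show that the coordinatewise maximum $\mathbf z$ of $\mathbf r^*$ and $\mathbf s$ is decodable. Fix $j$ and $A\not\ni j$. By Lemma 1, there are $k,l\notin A$ with $r_k^*\le I_j(k|A)$ and $s_l\le I_j(l|A)$. If one of these users is in $F$, it satisfies the condition of Lemma 1 for $\mathbf z$.

Otherwise, both have an SINR of at least one. Each is then stronger than all other undecoded users together. Hence $k=l$, and the condition again holds for $\mathbf z$. Since $\mathbf z\ge\mathbf r^*$ is decodable, Theorem 1 gives $\mathbf z=\mathbf r^*$. Therefore $\mathbf s\le\mathbf r^*$. ∎

## V. OTHER CRITERIA

### A. Computation

**Theorem 3** *Finding optimal decoding orders, given rational channel parameters, is NP-hard in each of the following settings:*

*(a) any fixed fairness criterion with $\theta<1$, on tie-free single-antenna Gaussian channels;*

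*(b) any fixed fairness criterion other than leximin, on tie-free Gaussian channels with at most two antennas per receiver;*

*(c) leximin, on single-antenna Gaussian channels in which ties are allowed.*

*Proof:* We reduce from the NP-hard problem of finding a minimum vertex cover of a graph [20]. There is one user for each vertex and one for each edge. The receiver of a vertex hears only its own user. The receiver of an edge $e=\{v,w\}$ hears only $v$, $w$ and $e$. For suitable constants $\alpha<\beta$, we construct a *nominal* channel with the following properties.

1. Each user, free of interference, has rate $\beta$ at its own receiver.
2. At receiver $e$, whichever of $v,w,e$ is decoded first has rate at most $\alpha$.
3. At receiver $e$, each of the orders $(v,w,e)$ and $(w,v,e)$ supports the rates $\alpha,\beta,\beta$.

Let $n$ be the size of a minimum cover. Let each edge receiver start with an endpoint in this cover, and let each vertex receiver decode only its own user. Then $n$ users have rate at least $\alpha$, and the others have rate $\beta$.

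Conversely, take any $\Pi$. For each edge, select the first of $v,w,e$ which is decoded at receiver $e$. All selected users have rate at most $\alpha$. Replacing each selected edge by one of its endpoints gives a vertex cover. It is thus enough to show that optimal orders select at most $n$ distinct users.

For (a) and (b), we place $\alpha,\beta$ in a trade-off interval $(a,b)$. We then perturb the nominal channel into a tie-free one, changing each $I_j(k|A)$ by at most the number $\eta$ of Lemma 2. All rates are now at most $\beta+\eta$, and those of the selected users are at most $\alpha+\eta$. By Lemma 2, orders which select more than $n$ users are strictly worse than the orders obtained from the cover. It remains to construct the channels.

**Case 1.** *$a<1$, one antenna:* Choose $\alpha\in(a,\min\{b,1\})$ such that $\gamma=2^\alpha-1$ is rational, and set $N=1/\gamma-1>0$. Since $\gamma<1/N$, we can choose $\beta\in(\alpha,b)$ such that $H=2^\beta-1$ is rational and $H<1/N$.

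A vertex receiver has signal power $H$ and unit noise. At receiver $e$, set
$$P_{e,v}=P_{e,w}=1,\qquad P_{e,e}=\frac{NH}{1+H}<1,\qquad \sigma_e^2=\frac{N}{1+H}.$$
The order $(v,w,e)$ has the SINRs $\gamma$, $1/N$ and $H$. If $e$ is decoded first, its SINR is below $\gamma$ by (5). The three properties follow.

For the perturbation, add $\epsilon k$ to the power of user $k$ at every receiver. If $\epsilon$ is a sufficiently small rational multiple of $K^{-3}$, the powers become positive and distinct, and each mutual information changes by $O(\epsilon K^2)\le\eta$. This proves (a).

**Case 2.** *$a\ge1$, two antennas:* Let the inputs have unit power, and let the noise covariance be the identity. Choose positive rationals $z,q$ such that
$$a<\log_2(2+4q^2)<\beta:=\log_2(1+z^2)<b.$$
Each receiver observes its own user along the vector $(z,0)$. Receiver $e$ observes $v$ and $w$ along $(p,q)$ and $(p,-q)$. With $Q=p^2/(1+z^2)+q^2$, the order $(v,w,e)$ has the SINRs
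$$\frac{(1+4q^2)Q-4q^4}{1+Q},\qquad Q,\qquad z^2.$$
As long as an endpoint is undecoded, the SINR of $e$ is at most $z^2(1+q^2)/(1+p^2+q^2)$. Fix a rational $p$ so large that this bound is below $1/2$, that $Q>z^2$, and that the rate $\alpha$ of the first endpoint lies in $(a,\beta)$. The three properties hold.

For the perturbation, replace each zero vector of a user $k$ by $(\epsilon k,0)$, and multiply the vector of $v$ at receiver $e$ by $1+\epsilon$. All covariance matrices, and hence all mutual informations, change by $O(\epsilon+\epsilon^2K^3)$. We take $\epsilon$ to be a sufficiently small rational multiple of $K^{-2}$.

The result is tie-free. Users along the first axis have distinct positive lengths, and so have distinct positive rates at each stage. While an endpoint is undecoded, these users have SINRs below one, whereas the endpoints have SINRs above one. Finally, suppose that both endpoints are undecoded. The covariance of the noise and the other undecoded signals is diagonal, so $I_e(v|A\cup\{w\})>I_e(w|A\cup\{v\})$. The chain rule gives $I_e(v|A)>I_e(w|A)$.

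Every criterion other than leximin has a trade-off interval, so the two cases together prove (b).

For (c), use the nominal channel of Case 1 with $\gamma=1/2$ and $H=3/4$. A vector with more than $n$ entries at most $\alpha$ is leximin-worse than the vector obtained from the cover. ∎

The argument for (a) and (b) applies to every tie-free channel whose mutual informations lie within $c/K$ of the nominal ones. The hardness of these criteria therefore survives small perturbations, while the hardness in (c) does not.

### B. Communication

We now assume that receiver $j$ knows the input distributions and only its own channel $\Pr(y_j|x_1,\ldots,x_K)$. The receivers have unlimited computing power. They may broadcast messages before choosing their orders.

The discrete channels below are built as follows. Each input is a tuple of independent uniform *symbols* in $\mathbb F_2^L$, where $L$ is large. A *link of strength $\lambda$* delivers a prescribed list of sums of symbols with probability $\lambda/L$, and an erasure otherwise. A *direct link* carries a single symbol. The links of one receiver use different symbols and are erased independently. Their mutual informations therefore add, and a link of strength $\lambda$ contributes an integer multiple of $\lambda$.

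**Theorem 4** *Fix a fairness criterion other than leximin. Any randomized protocol which finds optimal orders with probability at least $2/3$ on every tie-free discrete channel must exchange $2^{\Omega(K)}$ bits in the worst case.*

*Proof:* Two parties, each holding a subset of an $N$-element set, need $\Omega(N)$ bits to decide with probability $2/3$ whether their subsets intersect [21]. We embed this problem in the channel, following the approach used for allocation problems in [22].

Take $\alpha,\beta,\eta$ as in Lemma 2, and call a user *low* if its rate is at most $\alpha+\eta$. Let $m=\lfloor(K-2)/12\rfloor$ and $n=3m$. Let $V$ be a set of $6m$ users, divided into triples. Let $\mathcal C$ be the family of all unions of $m$ triples, so that $|\mathcal C|=\binom{2m}{m}$. Divide the other users into sets $W_1,W_2$, each with more than $n$ members. Party $i$ holds a family $\mathcal F_i\subseteq\mathcal C$.

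A receiver in $V$ has one direct link of strength $\beta$, from its own user. A receiver $j\in W_i$ has a direct link of strength $\alpha$ from each user in $V\cup\{j\}$. It also has one link of strength $\beta-\alpha$ which carries all the sums
$$b_k+\sum_{l\in X}c_{l,X,k},\qquad X\in\mathcal F_i,\quad k\in(V\cup\{j\})-X. \tag{6}$$
Here $b_k$ is a symbol of user $k$, and $c_{l,X,k}$ is a symbol of user $l$.

The sums (6) are independent of $x_B$ unless $B\cap(V\cup\{j\})$ properly contains a member of $\mathcal F_i$. To see this, note that a sum with $X\not\subseteq B$ contains an unknown symbol which occurs in no other sum. If $B\cap(V\cup\{j\})$ equals a member $X$, the remaining sums contain the distinct unknown symbols $b_k$. In either case, the sums are jointly uniform given $x_B$. Since user $j$ enters (6) only through $b_j$, we also have $I_j(j|A)=\beta$ if $A$ contains a member of $\mathcal F_i$, and $I_j(j|A)=\alpha$ otherwise.

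So far, each $I_j(k|A)$ is zero or is $\alpha$ plus a nonnegative integer multiple of $\beta-\alpha$. At every receiver, add a direct link of strength $\epsilon k$ from each user $k$, where $0<\epsilon K<\min\{\eta,\alpha,\beta-\alpha\}$. The channel is now tie-free, and no rate exceeds $\beta+\eta$.

Suppose that $X\in\mathcal F_1\cap\mathcal F_2$. Let each receiver in $W_1\cup W_2$ decode $X$ and then its own user, and let the other receivers decode only their own users. The users in $X$ have rate at least $\alpha$, and the others at least $\beta$. By Lemma 2, optimal orders leave at most $n$ users low.

Conversely, suppose that some orders leave a set $Z$ of at most $n$ users low. Each $W_i$ contains a user $j$ which is not low. Its receiver decodes a member of $\mathcal F_i$, and thus at least $n$ users of $V$, before $j$. The first $n$ of these users gain nothing from (6). They are therefore low, and they form $Z$.

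The next user $k\in V\cup\{j\}$ decoded at this receiver is not low. Hence $Z\cup\{k\}$ contains some $X_i\in\mathcal F_i$. Since $|X_i|=|Z|=n$, we get $|X_1-X_2|\le|X_1-Z|+|Z-X_2|\le2$. Both sets are unions of triples, so $X_1=X_2$.

Thus the families intersect if and only if optimal orders leave at most $n$ users low. Party 1 simulates the receivers in $V\cup W_1$, and party 2 those in $W_2$. After the protocol, $K$ further bits identify the low users. The protocol must therefore use $\Omega(|\mathcal C|)-K=2^{\Omega(K)}$ bits. ∎

Each mutual information in these channels is specified by $O(K)$ bits. On the same channels, Algorithm I therefore exchanges only polynomially many bits.

### C. No Communication

Call an objective $U$ *local* if each receiver has a rule for choosing its order from its own knowledge, such that the resulting orders maximize $U(\mathbf r(\Pi))$ on every discrete channel.

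**Theorem 5** *A continuous nondecreasing function $U:[0,\infty)^K\to\mathbb R$ is local if and only if*
$$U(\mathbf r)=\min_k\phi_k(r_k) \tag{7}$$
*for some nondecreasing functions $\phi_k$ with values in $\mathbb R\cup\{\infty\}$. In particular, if such a $U$ is local and symmetric, it depends only on the minimum rate.*

*Proof:* If (7) holds, then $U(\mathbf r(\Pi))=\min_j\min_k\phi_k\big(I_j(k|A_{j,k})\big)$, where $k$ runs over the users decoded at $j$. Each receiver can maximize its own inner minimum, as in [3].

Now let $U$ be local, and define $\phi_j(t)=\sup\{U(\mathbf z):z_j=t\}$. Let $\mathbf e_j$ be the $j$th unit vector. We claim that, for $\delta>0$,
$$U(\mathbf r+\delta\mathbf e_j)>U(\mathbf r)\quad\Longrightarrow\quad U(\mathbf r+\delta\mathbf e_j)\ge\phi_j(r_j). \tag{8}$$

Fix $\mathbf z\ge\mathbf r$ with $z_j=r_j$. We compare two channels with the same inputs and the same receiver $j$. This receiver has a direct link of strength $r_k$ from each user $k$. It also has a link of strength $\delta$ which carries the sum of one symbol from every user. If it decodes all other users before $j$, it bounds the rates by $\mathbf r+\delta\mathbf e_j$. With any other order, it bounds the rate of $j$ by $r_j$. Each receiver $l\ne j$ has only a direct link from user $l$, of strength $r_l$ in the first channel and $z_l$ in the second.

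In the first channel, $\mathbf r+\delta\mathbf e_j$ is attainable, while the rates are at most $\mathbf r$ unless receiver $j$ decodes all users. Its rule must therefore decode all users. It does the same in the second channel, where $\mathbf z$ is attainable. Hence $U(\mathbf r+\delta\mathbf e_j)\ge U(\mathbf z)$, which proves (8).

Clearly $U(\mathbf r)\le\lambda:=\min_k\phi_k(r_k)$. Suppose that the inequality is strict. Then some $\mathbf z\ge\mathbf r$ has $U(\mathbf z)>U(\mathbf r)$. Move from $\mathbf r$ to $\mathbf z$ by raising one coordinate at a time. By continuity, there are $\mathbf s\ge\mathbf r$, $j$ and $\delta>0$ with
$$U(\mathbf s)<U(\mathbf s+\delta\mathbf e_j)<\lambda.$$
However, (8) gives $U(\mathbf s+\delta\mathbf e_j)\ge\phi_j(s_j)\ge\lambda$. This contradiction proves (7). If $U$ is symmetric, the functions $\phi_k$ defined above coincide. ∎
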